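# The Chvátal Rank of the Steiner Problem in a Directed Graph

Claude

*Autonomous unpublished manuscript*

ABSTRACT: *We study how many rounds of Chvátal-Gomory cuts turn the set covering relaxation of the directed Steiner problem into its integer hull. For graphs with at most $n$ nodes and $m$ arcs, where $n\le m\le n^2$, the worst case is $\Theta(nm)$. For graphs with at most $n$ nodes and $s$ Steiner nodes, where $1\le s\le\log_2 n$, it lies between $\Omega(1.1^sn^2)$ and $O(2^sn^2)$. Thus one Steiner node raises the worst-case rank from $0$ to $\Theta(n^2)$. The lower bounds persist when all valid inequalities with 0-1 coefficients are added. We also show that every positive integer vector occurs, up to scaling, among the coefficients of a facet for some graph with one Steiner node.*

Key words: directed Steiner problem, Chvátal rank, valid inequalities, facets.

## 1. Introduction

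An instance of the directed Steiner problem consists of a directed graph with nonnegative arc costs, a root $r$, and a set $I$ of *demand nodes*. The remaining nodes form the set $J$ of *Steiner nodes*. One looks for a cheapest arc set in which every demand node can be reached from $r$. Aneja [1] expressed the problem as a set covering problem over cuts, and Winter [17] surveys the early work.

When $J=\emptyset$, the cut inequalities and the bounds describe the integer hull, by a theorem of Fulkerson [11]. Further facets appear when $J\neq\emptyset$. Myung [13] proved that each nontrivial facet has a positive coefficient on an arc entering a Steiner node, and derived facets with 0-1 coefficients from covering matrices. Chopra and Rao [4] found other classes, and Fischetti [10] found facets with exponentially large coefficients. These results do not say how far the cut inequalities, or all 0-1 inequalities together, are from a complete description. Nor do they say how this distance grows with the number of Steiner nodes.

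The standard measure of the distance is the Chvátal rank [5]. Chvátal, Cook and Hartmann [6] proved lower bounds for several combinatorial relaxations, each at most linear in the number of variables. For polytopes in $[0,1]^m$, Eisenbrand and Schulz [8] proved the upper bound $O(m^2\log m)$, and Del Pia [7] recently improved it to $O(m^2)$. Rothvoß and Sanità [14] attained $\Omega(m^2)$ by attaching a fractional vertex to a specially chosen knapsack polytope. To our knowledge, no superlinear lower bound was known for the directed Steiner formulation.

We show that its worst-case rank on $n$ nodes and $m$ arcs is $\Theta(nm)$ throughout the range $n\le m\le n^2$. For dense graphs this is $\Theta(n^3)$, where the general bound gives $O(n^4)$. With $s$ Steiner nodes, $1\le s\le\log_2 n$, the worst case lies between $\Omega(1.1^sn^2)$ and $O(2^sn^2)$. The dependence on $s$ is therefore exponential in this range, although we do not determine its base.

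One Steiner node already permits rank $\Omega(m^2)$, the largest order possible in the cube. This happens on instances whose integer hull is obtained by branching on a single variable. All the lower bounds remain true after adding every valid inequality whose coefficients are integers of absolute value at most $2^{\delta n}$, for a constant $\delta>0$. This includes the inequalities of [13].

Section 2 fixes the notation. Section 3 shows that, with one Steiner node, the coefficients of a facet can be made to solve a prescribed linear system. Section 4 proves the upper bounds, and Section 5 the lower bounds.

## 2. Notation and Problem Formulation

Let $G=(V,E)$, where $V$ is the disjoint union of $\{r\}$, $I\ne\emptyset$ and $J$. Put $n=|V|$, $m=|E|$ and $s=|J|$. We assume that there are no loops or parallel arcs and that every node can be reached from $r$. The arcs entering and leaving a node set $U$ form $\delta^-(U)$ and $\delta^+(U)$. We write $x(E')=\sum_{e\in E'}x_e$, and $\chi_f$ is the unit vector of an arc $f$. All arborescences are rooted at $r$.

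An arc set is *feasible* if it contains a path from $r$ to each demand node. The incidence vectors of the feasible sets are the integer points of

$$P=\{x\in[0,1]^E:\ x(\delta^-(U))\ge1\ \text{ for all } U\subseteq V\setminus\{r\} \text{ with } U\cap I\neq\emptyset\}.$$

Their convex hull is denoted by $F$.

The *closure* $Q'$ of a rational polytope $Q$ consists of the points of $Q$ that satisfy $cx\ge\lceil\gamma\rceil$ whenever $c$ is integral and $cx\ge\gamma$ is valid for $Q$. Let $Q^{(0)}=Q$ and $Q^{(t+1)}=(Q^{(t)})'$. The *rank* of $P$ is the least $t$ with $P^{(t)}=F$. We use two classical results.

**Theorem 1 (Schrijver [15])** *The closure of a rational polytope $Q$ is a rational polytope. Every face $\Phi$ of $Q$ satisfies $\Phi^{(t)}=Q^{(t)}\cap\Phi$ for all $t$.*

**Theorem 2 (Fulkerson [11])** *Suppose that a directed graph with costs $c\ge0$ has a spanning arborescence. Then there is a laminar family of nonempty node sets avoiding $r$, with weights $z_U\ge0$, such that $\sum_Uz_U$ is the minimum cost of a spanning arborescence and $\sum_{U:\,e\in\delta^-(U)}z_U\le c_e$ for every arc $e$.*

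**Remark 1** Let $\mathcal B=\{c\ge0:\ c(E')\ge1\text{ for all feasible }E'\}$. Supersets of feasible sets are feasible. By blocking duality, $F$ is therefore described by $0\le x\le1$ and the inequalities $cx\ge1$, where $c$ ranges over the vertices of $\mathcal B$. In particular, Theorem 2 gives $P=F$ when $J=\emptyset$.

## 3. Facets with One Steiner Node

A *system* $H$ is a list of equations, numbered $1,\dots,L$. Each equation has two *sides*, which are nonempty lists of variables, and it states that their sums are equal. An entry of a side is an *occurrence* of its variable. Every variable is assumed to occur. Let $C(H)$ be the cone of nonnegative solutions.

The following procedure builds a graph $G(H)$ whose size is linear in the number of occurrences. Chains of alternative routes were used in the reductions of Even, Itai and Shamir [9], and Itai [12] simulated linear equations by two commodities. Here we use a path and an arborescence.

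**Procedure G**

(i) Take nodes $p_0=r,p_1,\dots,p_L$, nodes $o^-,o^+$ for each occurrence $o$, nodes $t_\xi,t'_\xi$ for each variable $\xi$, and two more nodes $v$ and $j$. The only Steiner node is $j$.

(ii) For each occurrence $o$, add the *priced arc* $(o^-,o^+)$, also denoted by $o$.

(iii) Add the arc $e^*=(p_L,j)$. Add the *switches* $(r,v)$ and $(t_\xi,t'_\xi)$ for all $\xi$.

(iv) Add the following *free arcs*:

- $(p_{i-1},o_1^-),(o_1^+,o_2^-),\dots,(o_k^+,p_i)$ for each side $o_1,\dots,o_k$ of equation $i$;
- $(o^+,t_\xi)$ and $(t'_\xi,o^+)$ for each occurrence $o$ of $\xi$;
- arcs from $v$ to all nodes $o^-$ and to $p_1,\dots,p_L$;
- arcs from $j$ to all demand nodes.

For a switch $e$, the set consisting of $j$ and the head of $e$ is entered only by $e$ and $e^*$. Hence $x_e+x_{e^*}\ge1$ is valid. Let $\Phi$ be the face of $F$ on which all these inequalities are tight and all free arcs have value 1.

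**Remark 2** Let $x$ be a 0-1 vector satisfying the equations that define $\Phi$.

(i) If $x_{e^*}=0$, then $x$ is feasible exactly when it uses an occurrence of every variable. Indeed, $j$ is not reached, so the set consisting of $t_\xi$, $t'_\xi$ and the heads of the occurrences of $\xi$ must be entered by one of those occurrences. Conversely, $v$ supplies all tails $o^-$ and all nodes $p_i$, and one occurrence supplies the whole set.

(ii) If $x_{e^*}=1$, then $x$ is feasible exactly when it uses a complete side of every equation. Indeed, all switches are absent, so $v$ and the nodes $t'_\xi$ can be reached only through $j$. A path from $r$ to $j$ must therefore traverse a side of each equation. Once $j$ is reached, all demand nodes are reached.

Choose a random integer point of $\Phi$ as follows. With probability $1/2$, set $x_{e^*}=0$ and use one uniformly chosen occurrence of each variable. Otherwise set $x_{e^*}=1$ and use one uniformly chosen side of each equation. Let $x^0$ be the expectation, and define the *slack* of $c\in\mathbb R^E$ by

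$$\operatorname{sl}(c)=cx^0-\min_{x\in F}cx .$$

Let $\bar c_\xi$ and $\underline c_\xi$ be the mean and the minimum of $c$ over the occurrences of $\xi$. Let $L_i,R_i$ be the sides of equation $i$. Comparing each of the two random choices with its cheapest outcome gives

$$\operatorname{sl}(c)\ \ge\ \frac12\sum_\xi(\bar c_\xi-\underline c_\xi)+\frac14\sum_i|c(L_i)-c(R_i)|. \tag{1}$$

**Theorem 3** *Let $w$ span an extreme ray of $C(H)$. Then the polytope $F$ of $G(H)$ has a facet defining inequality in which, for every variable $\xi$, all occurrences of $\xi$ have coefficient $w_\xi$.*

**Proof.** Let $\mathcal K=\{c:\operatorname{sl}(c)=0\}$. By (1), each $c\in\mathcal K$ is constant on the occurrences of each variable, and these constants solve $H$. They are nonnegative, because $x^0_o\le3/4$ and so $x^0_o$ can be increased within $F$. This defines a linear map $\pi:\mathcal K\to C(H)$.

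The map is onto. For any $w\in C(H)$, put $\alpha=\sum_\xi w_\xi$ and $\beta=\sum_iw(L_i)$. By Remark 2,

$$\sum_\xi\ \sum_{o\text{ occurrence of }\xi}w_\xi x_o+(\alpha-\beta)x_{e^*}\ \ge\ \alpha \tag{2}$$

is valid for $\Phi$ and tight at $x^0$. Adding a large multiple of the inequalities that define $\Phi$ makes (2) valid for $F$. This preserves tightness at $x^0$ and changes no coefficient of a priced arc.

The cone $\mathcal K$ is generated by the normals of the facets through $x^0$ and the normals of the affine hull of $F$. The latter are mapped into $C(H)\cap-C(H)=\{0\}$. So every extreme ray of $C(H)$ is spanned by the image of a facet normal. $\square$

**Corollary 1** *For any positive integers $a_1,\dots,a_k$, there is a graph with one Steiner node and $O(k+\sum_i\log a_i)$ arcs such that some facet defining inequality of $F$ has coefficients proportional to $a_1,\dots,a_k$, with a positive factor, on $k$ of the arcs.*

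**Proof.** Take a variable $u$. Build $a_iu$ from the binary digits of $a_i$, using equations of the forms $z=u$, $z'=z+z$ and $z'=z+z+u$. Then $C(H)$ is a single ray. $\square$

**Remark 3** For $G(H)$, the face $x_{e^*}=1$ of $P$ is a face of the relaxation in which $j$ is also a demand node. The face $x_{e^*}=0$ is the product of a cube and the relaxation for $G(H)-j$. Both are integral by Remark 1. Hence $F$ is the convex hull of these two faces.

## 4. Upper Bounds on the Rank

**Theorem 4** *The rank of $P$ is $O(\min\{nm,\ 2^sn^2\})$.*

**Proof.** As in Eisenbrand and Schulz [8], we derive an inequality through successively finer integer approximations, with an induction over faces. As in Del Pia [7], each approximation is taken at a favourable scale within a window. Two further devices bring in $n$. We use only faces obtained by growing an arborescence. We also carry a second inequality, (4) below, which allows rounding errors to be charged to $n$ arcs instead of $m$.

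For the arc set $T$ of an arborescence, possibly empty, let $V(T)$ be its node set including $r$. Put $P_T=\{x\in P:x_e=1\text{ for }e\in T\}$. Let $\operatorname{opt}_T(c)$ be the minimum of $cx$ over the integer points of $P_T$. For $c\ge0$ it is attained by an arborescence containing $T$, hence by a point with fewer than $n$ ones.

**Claim 1** *Let $I\not\subseteq V(T)$, let $a$ and $\beta$ be integral, and let $\gamma\ge0$. Suppose that $ax\ge\beta$ is valid for $P_{T+e}^{(t)}$ for every $e\in\delta^+(V(T))$, and that $ax\ge\beta-\gamma$ is valid for $P_T^{(t)}$. Then $ax\ge\beta$ is valid for $P_T^{(t+1+2\lfloor\gamma\rfloor)}$.*

**Proof.** One round gives $ax\ge\beta-\lfloor\gamma\rfloor$. Now suppose that $ax\ge\beta'$ is valid for $Q=P_T^{(t')}$, where $t'\ge t$ and $\beta'<\beta$ is an integer. Let $Q_0=\{x\in Q:ax=\beta'\}$.

By Theorem 1 and the hypothesis, no point of $Q_0$ has $x_e=1$ for an arc $e\in\delta^+(V(T))$. So all these variables vanish on $Q_0'$. As $x(\delta^+(V(T)))\ge1$ is a constraint of $P$, we get $Q_0'=\emptyset$. By Theorem 1, $ax>\beta'$ on $Q'$, and hence $ax\ge\beta'+1$ on $Q''$. Each unit therefore costs at most two rounds.

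**Claim 2** *Let $\alpha\in\mathbb R^m$. For $k\ge0$, let $\eta_k$ be the least $\ell_\infty$-distance from $q\alpha$ to $\mathbb Z^m$ over $\frac34 5^k\le q\le\frac54 5^k$. Then $\sum_k\eta_k\le3m$.*

**Proof.** Fix $i\ge1$. Suppose that a finite set $K$ of more than $(i+1)m$ indices satisfies $\eta_k>2^{-i-1}$ for all $k\in K$. Divide $[0,1)^m$ into $2^{(i+1)m}$ cubes of side $2^{-i-1}$. There are two subset sums $q'>q''$ of $\{5^k:k\in K\}$ such that $q'\alpha$ and $q''\alpha$ lie in the same cube modulo 1.

Let $k$ be the largest index at which the two subsets differ. Then $|q'-q''-5^k|<5^k/4$, so $\eta_k\le2^{-i-1}$, a contradiction. Since every $\eta_k\le1/2$, it follows that $\sum_k\eta_k\le\sum_{i\ge1}2^{-i}(i+1)m=3m$.

**Claim 3** *Let $c\ge0$ be integral and nonzero, and let $\Lambda=\lceil\log_5(3\|c\|_\infty)\rceil$. Then $cx\ge\operatorname{opt}_\emptyset(c)$ is valid after $O(n^2+\Lambda+n\min\{m,\Lambda\})$ rounds.*

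**Proof.** Apply Claim 2 to $\alpha=c/5^\Lambda$. For $0\le k\le\Lambda$, choose $q_k$ attaining $\eta_k$, with $q_\Lambda=5^\Lambda$. Round each entry of $q_k\alpha$ to a nearest integer to obtain $c^k\ge0$. Then $c^0=0$ and $c^\Lambda=c$.

Put $\rho_k=q_k/q_{k-1}\in[3,25/3]$ and $\theta_k=\|c^k-\rho_kc^{k-1}\|_\infty$. We have

$$\theta_k\le\eta_k+\rho_k\eta_{k-1}\le(1+\rho_k)/2\le\min\{\rho_k-1,\ 5\}.$$

Let $g_k=1+2\lfloor2n\theta_k\rfloor$, so that $g_k\le1+20n$. For an integral $a\ge0$, let $\hat a$ be obtained by subtracting 1 from each positive entry. We prove that

$$c^kx\ge\operatorname{opt}_T(c^k), \tag{3}$$

$$\hat c^kx\ge\operatorname{opt}_T(c^k)-n \tag{4}$$

are valid for $P_T^{(t)}$ when $t=(n-|V(T)|)(1+20n)+g_1+\dots+g_k$. The induction is on $k+n-|V(T)|$.

Both inequalities are trivial for $k=0$. If $I\subseteq V(T)$, then $\operatorname{opt}_T(c^k)=c^k(T)$, and both hold on $P_T$.

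In the remaining case, consider round $t-g_k$. By induction, and since $\operatorname{opt}_{T+e}\ge\operatorname{opt}_T$, inequalities (3) and (4) are valid for $P_{T+e}^{(t-g_k)}$ for all $e\in\delta^+(V(T))$. Their versions for $k-1$ are valid for $P_T^{(t-g_k)}$.

Write $\rho=\rho_k$ and $\theta=\theta_k$. Checking separately the zero and the positive entries of $c^{k-1}$, we find

$$c^k\ge(\rho-\theta)c^{k-1}+\theta\hat c^{k-1},\qquad \hat c^k\ge(\rho-1-\theta)c^{k-1}+(1+\theta)\hat c^{k-1}.$$

All four multipliers are nonnegative. Therefore, on $P_T^{(t-g_k)}$,

$$c^kx\ge\rho\operatorname{opt}_T(c^{k-1})-\theta n,\qquad \hat c^kx\ge\rho\operatorname{opt}_T(c^{k-1})-(1+\theta)n.$$

An optimal arborescence for $c^{k-1}$ shows that $\operatorname{opt}_T(c^k)\le\rho\operatorname{opt}_T(c^{k-1})+\theta n$. So (3) and (4) are violated by at most $2n\theta$, and Claim 1 completes the induction.

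Finally, $\sum_kg_k\le\Lambda+40n\sum_{k\le\Lambda}\eta_k$, and $\sum_{k\le\Lambda}\eta_k\le\min\{3m,(\Lambda+1)/2\}$. Take $T=\emptyset$ and $k=\Lambda$.

**Claim 4** *Every vertex $c$ of $\mathcal B$ has a positive multiple that is integral, with entries at most $\min\{m!,\ 2^{O(2^sn)}\}$.*

**Proof.** The bound $m!$ follows from Cramer's rule.

For the other bound, consider each $S\subseteq J$ such that the subgraph induced by $\{r\}\cup I\cup S$ has a spanning arborescence. Fix a laminar family $\mathcal L_S$ given by Theorem 2 for this subgraph and $c$. For weights $z^S$ on $\mathcal L_S$ and an arc $e$ of the subgraph, let $\lambda^S(e)$ be the total weight of the sets entered by $e$.

Let $\Pi$ be the polyhedron of all $(c',z)\ge0$ with $\sum_Uz^S_U\ge1$ and $c'_e\ge\lambda^S(e)$ for all such $S$ and $e$. Every feasible arc set contains a spanning arborescence of one of these subgraphs. So the projection of $\Pi$ lies in $\mathcal B$, and it contains $c$. Hence $\Pi$ has a vertex of the form $(c,z)$.

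At this vertex each $c_e$ equals $0$ or some $\lambda^S(e)$. After eliminating $c$, the vector $z$ solves a nonsingular system in at most $2n2^s$ unknowns. Its equations have the forms

$$z^S_U=0,\qquad\lambda^S(e)=0,\qquad\lambda^S(e)=\lambda^{S'}(e),\qquad\textstyle\sum_Uz^S_U=1.$$

Make the unimodular substitution $y^S_U=\sum_{U'\in\mathcal L_S,\,U'\supseteq U}z^S_{U'}$. The sets entered by an arc are consecutive in the chain of sets containing its head. Thus each $z^S_U$ and each $\lambda^S(e)$ is a difference of two new unknowns, either of which may be absent.

All rows now have $\ell_1$-norm at most 4, except for at most $2^s$ rows of norm at most $4n$. The absolute value $D$ of the determinant is therefore $2^{O(2^sn)}$, and $Dc$ is integral. A vertex of $\mathcal B$ has no entry above 1, which proves the claim.

By Remark 1 and Claim 4, it suffices to apply Claim 3 with $\Lambda=O(\min\{m\log(2m),\,2^sn\})$. Since $n-1\le m\le n^2$, the theorem follows. $\square$

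## 5. Lower Bounds on the Rank

Consider the rational polytopes $Q\supseteq F$ defined by inequalities whose left hand sides have integer coefficients of absolute value at most $D$. We call the graph *$(R,D)$-resistant* if $Q^{(t)}\neq F$ for all such $Q$ and all $t\le R$. For $D\ge1$ this covers $P$, as well as $P$ strengthened by all valid inequalities with 0-1 coefficients.

**Theorem 5** *There is a constant $\delta>0$ such that the following hold for all sufficiently large $n$.*

*(i) Some graph with one Steiner node, at most $n$ nodes and at most $n$ arcs is $(\delta n^2,2^{\delta n})$-resistant.*

*(ii) For $n\le m\le n^2$, some acyclic graph with at most $n$ nodes and at most $m$ arcs is $(\delta nm,2^{\delta m})$-resistant.*

*(iii) For $1\le s\le\log_2n$, some graph with at most $n$ nodes and at most $s$ Steiner nodes is $(\delta\,1.1^sn^2,2^{\delta n})$-resistant.*

The proof uses cubic expanders.

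**Theorem 6 (Bollobás [3])** *There is a constant $h\in(0,1]$ such that, for every sufficiently large even number of nodes, some simple cubic graph has at least $h|X|$ edges leaving each set $X$ of at most half of the nodes.*

**Proof of Theorem 5.** We first construct a sparse system that small integer vectors cannot nearly solve. We then show that any graph encoding this system is resistant. Three encodings give the three statements.

Let $N$ be a sufficiently large even integer, and let $M=kN$. Divide the indices $0,\dots,M-1$ into $k$ *blocks* of $N$ consecutive indices, and partition the blocks into $g$ *groups*. Let $\Gamma$ be a graph as in Theorem 6, with node set $\mathcal U$. Let $\nu$ map the indices to $\mathcal U$, injectively on each group.

The variables are $y_i,y'_i$, with $i$ taken modulo $M$, and the *units* $u_p$ for $p\in\mathcal U$. For bits $b_0,\dots,b_{M-1}$, the equations are

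$$y_i=y'_i, \tag{5}$$

$$y_i+y'_i=y_{i+1}+b_iu_{\nu(i)}, \tag{6}$$

$$u_p=u_{p'}\qquad(pp'\text{ an edge of }\Gamma). \tag{7}$$

The last term of (6) is omitted when $b_i=0$. The system has the nonnegative solution $w^*$ given by

$$u_p=2^M-1,\qquad y_i=y'_i=\sum_{d=0}^{M-1}b_{i+d}2^{M-1-d}.$$

For an assignment $w$, the *residual* of an equation is the absolute difference of its sides. Let $\Delta(w)$ be the sum of the residuals of (7), plus $1/g$ times the sum of the residuals of (5) and (6).

**Claim 5** *The bits can be chosen so that the following holds. If an integral assignment $w$ gives some unit a value $\omega$ with $0<\omega\le2^{M/4-1}$, then*

$$\Delta(w)\ge\min\{h\omega/2,\ hM/(20g)\}.$$

**Proof.** Identify the bits with the number $b=\sum_ib_i2^{M-1-i}$. Call $b$ *bad* if

$$b\mu+\sum_i2^{M-1-i}\phi_i\equiv0\pmod{2^M-1} \tag{8}$$

for some integer $1\le\mu\le2^{M/4}$ and some $\phi\in\mathbb Z^M$ with $\|\phi\|_1\le M/20$.

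Since $\sum_{\phi\in\mathbb Z^M}16^{-\|\phi\|_1}=(17/15)^M$, there are at most $2^{M/5}(17/15)^M<2^{0.39M}$ such vectors $\phi$. Each pair $(\mu,\phi)$ makes at most $\gcd(\mu,2^M-1)+1\le2^{M/4+1}$ numbers bad. Hence at most $2^{0.89M+1}<2^M$ numbers are bad. Fix one that is not.

Suppose that $\Delta(w)<h\omega/2$, and let the integer $\mu$ be a median of the values of the units. Apply Theorem 6 to the level sets above and below $\mu$, and sum over the levels. This shows that $h\sum_p|w(u_p)-\mu|$ is at most the total residual of (7). In particular $|\omega-\mu|<\omega/2$, so $1\le\mu\le2^{M/4}$.

Put $\phi_i=2w(y_i)-w(y_{i+1})-b_i\mu$. Each unit serves at most $g$ indices, so $\|\phi\|_1\le g\Delta(w)/h$. Moreover,

$$\sum_i2^{M-1-i}\phi_i=(2^M-1)w(y_0)-b\mu,$$

so (8) holds. As $b$ is not bad, $\|\phi\|_1>M/20$. The claim follows.

Fix these bits. We say that a graph *encodes* the system if it has an arc $a(\xi)$ for each variable $\xi$, and a point $x^0\in F$, with the following two properties. The slack is defined from $x^0$ as in Section 3.

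(E1) For every $c\in\mathbb Z^E$, the assignment $w_\xi=c_{a(\xi)}$ satisfies $\operatorname{sl}(c)\ge\Delta(w)/24$.

(E2) For the arc $f$ of some unit, $x(\varepsilon)=x^0-\varepsilon\chi_f$ lies outside $F$ for all $\varepsilon>0$.

The next claim follows the critical vector method of Rothvoß and Sanità [14].

**Claim 6** *A graph that encodes the system is $(KM/16,\ 2^{M/10})$-resistant, where $K=hM/(480g)$.*

**Proof.** Let $K2^{1-M/4}\le\varepsilon\le h/48$. We first show, for integral $c$, that

$$cx(\varepsilon)<\min_{x\in F}cx\quad\text{implies}\quad c_f\ge K/\varepsilon. \tag{9}$$

The premise says that $0\le\operatorname{sl}(c)<\varepsilon c_f$. If $c_f>2^{M/4-1}$, the conclusion is immediate. Otherwise (E1) and Claim 5 give $\varepsilon c_f>\min\{hc_f/48,K\}$. Since $\varepsilon\le h/48$, this forces $\varepsilon c_f>K$.

Put $\varepsilon_t=K2^{-M/8}(1+1/K)^{-t}$. For $t\le KM/16$ we have $(1+1/K)^t\le e^{M/16}\le2^{M/8-1}$, as $M$ is large. So (9) applies to all these $\varepsilon_t$.

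Let $Q$ be as in the definition of resistance. By (9), a valid inequality for $F$ with integer coefficients that cuts off $x(\varepsilon_0)$ has a coefficient of at least $2^{M/8}$. Hence $x(\varepsilon_0)\in Q$.

Suppose that $x(\varepsilon_t)\in Q^{(t)}$ and $t+1\le KM/16$. Then $x(\varepsilon_{t+1})\in Q^{(t)}$ by convexity. Let $cx\ge\gamma$ be valid for $Q^{(t)}$, with $c$ integral. If $cx(\varepsilon_{t+1})\ge\min_Fcx$, then $cx(\varepsilon_{t+1})\ge\lceil\gamma\rceil$. If not, (9) and $\varepsilon_t-\varepsilon_{t+1}=\varepsilon_{t+1}/K$ give

$$cx(\varepsilon_{t+1})=cx(\varepsilon_t)+(\varepsilon_t-\varepsilon_{t+1})c_f\ge\gamma+1.$$

Thus $x(\varepsilon_{t+1})\in Q^{(t+1)}$. By (E2), none of these points belongs to $F$.

**Claim 7** *Statement (i) holds.*

**Proof.** Take $k=g=1$ and $|\mathcal U|=N$. Apply Procedure G to the system, and take $x^0$ from Section 3. Let $a(\xi)$ be any one occurrence of $\xi$.

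Each variable has at most four occurrences. So the sum of $|c_o-w_\xi|$ over the occurrences of $\xi$ is at most $12(\bar c_\xi-\underline c_\xi)$. By (1),

$$\Delta(w)\le\sum_i|c(L_i)-c(R_i)|+12\sum_\xi(\bar c_\xi-\underline c_\xi)\le24\operatorname{sl}(c).$$

The point $x(\varepsilon)$ satisfies the equations defining $\Phi$, but violates (2) for the solution $w^*$. This gives (E2). The graph has $O(N)$ nodes and arcs, so we may take $N=\Theta(n)$ and apply Claim 6.

For the other two statements, we arrange the equations in *batches* $\sigma=(W,\rho)$, where $W$ is a group and $\rho\in\{1,\dots,7\}$ is a *phase*. By Vizing's theorem [16], the edges of $\Gamma$ can be split into four nonempty matchings.

- Phase 1 contains the equations (5) with $i$ in $W$.
- Phases 2 and 3 contain the equations (6) with $i$ in $W$, for even and odd $i$ respectively.
- Phases 4 to 7 contain the equations (7) of one matching each, regardless of $W$.

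No variable occurs twice in a batch. A *selection* of a batch consists of one side of each of its equations.

**Claim 8** *Suppose that a graph has distinct priced arcs $a(\xi)$ and further distinct arcs $e_\sigma$, one for each batch. Let $\Phi$ be a face of $F$ cut out by equations that involve no priced arc, and assume:*

*(a) each integer point of $\Phi$ uses exactly one arc $e_\sigma$, and it uses the priced arcs of some selection of that $\sigma$;*

*(b) for each $\sigma$, some fixed set of unpriced arcs containing $e_\sigma$ forms a point of $\Phi$ together with the priced arcs of any selection of $\sigma$.*

*Then the graph encodes the system.*

**Proof.** Let $x^0$ be the expectation of the point in (b), for a uniformly chosen batch and a uniformly chosen selection. Given $\sigma$, the expected cost exceeds that of the cheapest outcome by half the total residual of $\sigma$. Averaging over the $7g$ batches gives $\operatorname{sl}(c)\ge\Delta(w)/14$, which implies (E1).

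All selections of $\sigma$ have the same $w^*$-weight, say $\beta_\sigma$. By (a),

$$\sum_\xi w^*_\xi x_{a(\xi)}\ge\sum_\sigma\beta_\sigma x_{e_\sigma}$$

is valid for $\Phi$, and it is tight at $x^0$. The point $x(\varepsilon)$ violates it while satisfying the equations defining $\Phi$. This gives (E2).

Equations (5) and (6) belong to the block of their index $i$. In the block starting at $\kappa N$, give $y_{\kappa N+d}$ the *label* $(y,d)$ for $0\le d\le N$. Give $y'_{\kappa N+d}$ and $u_{\nu(\kappa N+d)}$ the labels $(y',d)$ and $(u,d)$ for $0\le d<N$. Call the variables $y_{\kappa N}$ *junctions*. All other $y_i$, and all $y'_i$, are *inner* variables. Each inner variable occurs in only one block.

**Claim 9** *Statement (ii) holds.*

**Proof.** Let $k\le N$, and let each block be its own group. Take $\mathcal U=\{0,\dots,N-1\}$ and $\nu(i)=i\bmod N$.

Create a node $v_W$ for each block $W$, and one more node $v_*$. For an inner variable $\xi$ of $W$, the arc $a(\xi)$ leaves $v_W$ and enters a node that depends only on the label of $\xi$, with different nodes for different labels. For a unit or a junction, $a(\xi)$ leaves $v_*$ and enters a node of its own.

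For each batch $\sigma=(W,\rho)$, add a node $v_\sigma$ and the arcs $e_\sigma=(r,v_\sigma)$, $(v_\sigma,v_W)$ and $(v_\sigma,v_*)$.

Call a pair of nodes *active in $\sigma$* if they are the heads of the arcs of two variables on opposite sides of an equation of $\sigma$. For each pair that is active in some batch, add a demand node. It receives an arc from both members of the pair, and from every $v_\sigma$ for which the pair is not active in $\sigma$. All remaining nodes other than $r$ are Steiner nodes. The graph is acyclic, with $O(N)$ nodes and $O(kN)$ arcs.

Let $\Phi$ be the face $x(\delta^+(r))=1$. Consider an integer point of $\Phi$ that uses $e_\sigma$, where $\sigma=(W,\rho)$. The only tails of priced arcs that it can reach are $v_W$ and $v_*$. For $\xi$ and $\xi'$ on opposite sides of an equation of $\sigma$, the corresponding demand node therefore forces the use of $a(\xi)$ or $a(\xi')$. So one whole side is used, which is (a). For (b), take all unpriced arcs except the other arcs leaving $r$.

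Choose $N$ to be a small enough constant fraction of $n$, and $k=\min\{N,\lfloor m/n\rfloor\}$. Then $M=\Theta(m)$ and $M^2/g=\Theta(nm)$. Claims 8 and 6 apply.

**Claim 10** *Statement (iii) holds.*

**Proof.** For $s\le9$, use (i). Otherwise put $\ell=\lfloor(s-7)/3\rfloor$.

Two words in $\{0,1,2\}^\ell$ *avoid* each other if they differ in every position. Index the blocks by the $6^\ell$ triples $(A,B,W)$ of pairwise avoiding words. Any two words of a triple determine the third. Group the blocks by $W$, so that $g=3^\ell$. The pairs $(A,B)$ of one group form an induced matching in the bipartite graph of avoiding pairs. Sharing nodes by means of induced matchings is a known technique; see Birk, Linial and Meshulam [2].

Let $\mathcal U=\{0,1,2\}^\ell\times\{0,\dots,N-1\}$. Let $\nu$ send position $d$ of block $(A,B,W)$ to $(A,d)$. This map is injective on each group.

*Step 1: a chain of routes for each batch.* Begin with nodes $r,q$ and disjoint arcs $a(\xi)=(\xi^-,\xi^+)$. For each batch $\sigma$ and each variable $\xi$ in it, add an *entry gate*, a node with an arc to $\xi^-$, and an *exit gate*, a node with an arc from $\xi^+$. In a side with two variables, join the exit gate of the first to the entry gate of the second.

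List the equations of $\sigma$ block by block in phases 1 to 3, and in an order independent of $W$ in the other phases. Join the last exit gate of each side of an equation to the first entry gate of each side of the next equation. If the two equations lie in different blocks, route these connections through one new *private gate* instead. In the same way, connect $r$ to the first equation and the last equation to $q$ through two more private gates.

The paths from $r$ to $q$ that use only gates of $\sigma$ correspond to the selections of $\sigma$.

*Step 2: merging nodes.* Make the following identifications, and discard duplicate arcs.

- For inner variables, merge the tails $\xi^-$ with the same label and word $A$. Merge the heads $\xi^+$ with the same label and word $B$.
- In each phase $\rho\le3$, merge the entry gates with the same label and word $A$, and the exit gates with the same label and word $B$. Labels and words are those of the block of the equation concerned. Such a gate is *open* in the batches $(W,\rho)$ for which $W$ avoids its word.
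- In each phase $\rho\ge4$, merge the entry gates of each unit over all $W$, and likewise its exit gates. These gates are open in all batches of phase $\rho$.

A private gate is open only in its own batch. Call the resulting graph $G_0$. It has $O(3^\ell N+6^\ell)$ nodes, and its priced arcs are distinct. No two nodes of the chain of one batch have been merged, and the gates of that chain are open in the batch.

A *link* is an arc between two gates, or a path consisting of an entry gate, the two ends of a priced arc, and an exit gate. We show that every link between gates open in $\sigma=(W,\rho)$ belongs to the chain of $\sigma$. This is clear if one of the gates is private or if $\rho\ge4$.

In the remaining case, let $A$ and $B$ be the words of the entry gate and the exit gate. The link was created in phase $\rho$ for a block of the form $(A,B,W')$, for the following reasons.

- An arc between two nonprivate gates is always created within one block.
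- The arc of an inner variable determines its block. Whether its label occurs in phase $\rho$ is the same for all blocks, because $N$ is even.
- A junction occurs in just one equation of phase $\rho$.
- The unit $(A,d)$ is used only by blocks with first word $A$. Its arc to the exit gate identifies the block.

Both gates are open, so $W$ avoids $A$ and $B$. Hence $W'=W$, as required. Consequently, the paths from $r$ to $q$ in $G_0$ whose gates are open in $\sigma$ correspond exactly to the selections of $\sigma$.

*Step 3: choosing a batch with few Steiner nodes.* Regard a batch as a vector with $\ell$ coordinates in $\{0,1,2\}$ and one in $\{1,\dots,7\}$. Each gate forbids certain values of each coordinate, and it is open exactly when no coordinate has a forbidden value.

Replace each gate $\gamma$ by a *switch* $(\gamma^-,\gamma^+)$. Its incoming arcs now enter $\gamma^-$, and its outgoing arcs leave $\gamma^+$. Add arcs from $q$ to all nodes $\gamma^-$ and to both ends of every priced arc.

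For each coordinate $\tau$, add a node $t_\tau$. For each value $\alpha$ of that coordinate, add a Steiner node $j_{\tau\alpha}$ with arcs $(q,j_{\tau\alpha})$ and $(j_{\tau\alpha},t_\tau)$. Add the arc $(j_{\tau\alpha},\gamma^+)$ whenever $\gamma$ forbids $\alpha$ in coordinate $\tau$. All other nodes except $r$ are demand nodes. There are $3\ell+7\le s$ Steiner nodes.

Because of $t_\tau$, the inequality $\sum_\alpha x_{(q,j_{\tau\alpha})}\ge1$ is valid. Consider the face on which it is tight for every $\tau$. An integer point of this face determines a batch $\sigma$, and it can reach only the Steiner nodes corresponding to $\sigma$. It must therefore use the switch of every gate open in $\sigma$.

Give the gates positive weights such that the open gates have the same total weight in every batch. This can be done by raising the weight of one private gate per batch. On our face, the total weight of the switches used is at least this common value. Let $\Phi$ be the subface where equality holds. An integer point of $\Phi$ uses exactly the switches of the open gates.

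Let $e_\sigma$ be the switch of the first private gate of $\sigma$. A path from $r$ to $q$ contains no Steiner node, since Steiner nodes are entered only from $q$. So Step 2 gives condition (a) of Claim 8.

For (b), take all unpriced arcs except the switches of closed gates and the arcs $(q,j_{\tau\alpha})$ with $\alpha\ne\sigma_\tau$. Any selection then connects $r$ to $q$. From $q$, the head of an open switch is reached through the switch, and the head of a closed switch through a Steiner node. All other demand nodes are reached directly or through the chosen Steiner nodes.

Finally, choose $N$ to be a small enough constant fraction of $n/3^\ell$. Since $6^\ell\le6^{s/3}<n^{0.87}$, the number $N$ is large and the graph has at most $n$ nodes. We have $M=6^\ell N=\Omega(n)$ and

$$M^2/g=12^\ell N^2=\Omega\big((4/3)^\ell n^2\big)=\Omega(1.1^sn^2),$$

because $1.1^3<4/3$. Claims 8 and 6 give (iii), and Theorem 5 is proved. $\square$

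Theorems 4 and 5 together give the bounds stated in the introduction.

**Corollary 2** *Among graphs with at most $n$ nodes and $m$ arcs, where $n\le m\le n^2$, the largest rank of $P$ is $\Theta(nm)$. Among graphs with at most $n$ nodes and $s$ Steiner nodes, where $1\le s\le\log_2n$, it is $\Omega(1.1^sn^2)$ and $O(2^sn^2)$. In particular, it is $\Theta(n^2)$ for every fixed $s\ge1$.*
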